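\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tikz,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Corr}{\mathrm{Corr}}

\begin{document}
\title{Sharp Time--Data Trade-offs for Jointly Clustering\\ Rows and Columns of Binary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random $n\times n$ sign matrix is constant on the blocks formed by $r$ hidden row clusters and $r$ hidden column clusters, and about $d$ noisy entries of each row are observed. We study how the cost of recovering the clusters depends on $d$. Up to logarithmic factors, our algorithms take polynomial time for $d\ge\min\{r,\sqrt n\}$, time $\exp(n/d^2)$ down to $d=\sqrt r$, and time $\exp(\max\{n/d,r^2/d^2\})$ down to the statistical limit. We prove matching lower bounds in the low-degree model: a polynomial whose degree is below the logarithm of these runtimes is asymptotically no better than a constant at telling whether two rows share a cluster. The bounds match everywhere except when $n^{1/4}<d<\sqrt r$. In particular, they determine the whole trade-off for $r\le\sqrt n$. The trade-off is not smooth: its exponent jumps at $d=\sqrt r$ and at $d=r$.
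\end{abstract}

\section{Introduction}
In rating data and in gene expression data, both the rows and the columns of the data matrix tend to fall into groups. Usually few entries are measured, and those are noisy. An analyst who wants to find the groups can collect more entries or spend more time computing, and would like to know the rate of exchange between the two.

Xu, Wu, Zhu, Hajek, Srikant and Ying \cite{Xu} raised this question for a model from \cite{ADD,BD}. There are $n$ users and $n$ movies, each divided into $r$ clusters of size $K=n/r$. Every pair consisting of a user cluster and a movie cluster has a random rating $\pm1$, and about $d$ noisy ratings are seen per user. They showed that recovery is impossible for $d\ll r/\sqrt n$. In the absence of noise, a search over all partitions succeeds for $d\gg\sqrt r$. Polynomial time suffices for $d\gg\sqrt n$ by \cite{BD} and, under a conjecture on random matrices, for $d\gg r$. From a comparison of four algorithms they concluded that time can be traded smoothly for data, and they suggested that a wide gap might separate polynomial from exponential time.

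Such a comparison gives a few points above the trade-off curve. Our goal is the curve itself: the amount of computation needed for each $d$ and $r$. Our contributions are the following.
\begin{itemize}
\item We give two subexponential-time algorithms, both of which tolerate any constant noise level. The first looks for small sets of similar users and works for $d\gg\sqrt r$. The second uses the row and column structure together, and works down to the lower bound of \cite{Xu} up to a logarithmic factor.
\item We prove that the runtime exponents of both algorithms are optimal in the low-degree model of computation. This holds for all $d$ when $K\ge\sqrt n$. For smaller $K$ it holds outside one triangle of the phase diagram, where our lower bound is a smaller power of $n$.
\item It follows that, in this model of computation, the trade-off is discontinuous. Take $K=n^{0.8}$, the example in \cite{Xu}. As $d$ passes $n^{0.1}$, the cost falls from $\exp(n^{0.9})$ to $\exp(n^{0.8})$. It then decreases gradually to $\exp(n^{0.6})$, and becomes polynomial as $d$ passes $n^{0.2}$.
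\end{itemize}
Most of the work lies in the lower bounds, which must remain tight at degrees close to $n$.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} gives the model and the main theorem. The lower bounds are stated in Section~\ref{sec:lower} and the algorithms in Sections~\ref{sec:subset}--\ref{sec:spectral}. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:end} lists what remains open.

\section{Related Work}\label{sec:related}
\subsection{Biclustering and missing entries}
Minimax rates for estimating a partially observed block-constant matrix are given in \cite{GLMZ}, and low-degree lower bounds for estimation from full observations in \cite{LG}. Two papers are especially close to ours. Even, Giraud and Verzelen \cite{EGV} study fully observed Gaussian biclustering. If their squared separation is read as $d$, their statistical and polynomial-time thresholds become $\max\{1,r/\sqrt n\}$ and $\min\{r,\sqrt n\}$, the two ends of our curve. Even \cite{Even} studies mixtures with missing entries and no column clusters, and finds thresholds corresponding to $\sqrt r$ and $\min\{r,\sqrt n\}$. Both papers aim at the boundary of polynomial time. Neither determines the cost of clustering beyond it.

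\subsection{Subexponential-time algorithms}
For sparse PCA, a search over small subsets interpolates between polynomial and exponential time \cite{DKWB,HSV}. Our first algorithm follows this idea. Discontinuous trade-offs have recently been found in a different setting, that of multi-index models \cite{LM}.

\subsection{Low-degree lower bounds}
Polynomials of degree $D$ are a standard proxy for algorithms with runtime $\exp(D)$, up to logarithmic factors in $D$ \cite{Hop,Wein}. This correspondence is a heuristic, and counterexamples are known for some other problems (see \cite{Wein}). Schramm and Wein \cite{SW} developed the method for estimation, using cumulants. Sohn and Wein \cite{SoW} introduced the dual certificates on which we build, and obtained the optimal degree for a single planted submatrix. The overlap of two independent signals is related to low-degree testing in \cite{FP}. It is related to low-degree estimation in \cite{TWZ}, for Gaussian models whose prior has nonnegative cumulants.

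\section{Model and Main Results}\label{sec:model}
\subsection{Model}
User $i$ has label $z_i$ and movie $j$ has label $w_j$, where $i,j\in[n]$. The labels are independent and uniform on $[r]$. The block matrix $B\in\{\pm1\}^{r\times r}$ is uniform and independent of the labels, and the rating matrix is $R_{ij}=B_{z_iw_j}$. Each entry belongs to the observed set $\Omega$ independently with probability $q$. For $e\in\Omega$ we see $Y_e$, which is $R_e$ flipped independently with a fixed probability $p<1/2$. For $e\notin\Omega$ we put $Y_e=0$. The parameters are known. Write
\[
d=nq,\qquad K=n/r,\qquad \theta=1-2p,\qquad L=\lceil\log n\rceil .
\]
We assume throughout that $d\ge1$ and $r,K\ge L^3$. With probability tending to one, all clusters then have size $(1+o(1))K$. The algorithms use only this property of the labels, so their guarantees also hold for the equal-sized clusters of \cite{Xu}.

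An \emph{estimator of degree $D$} is a function $f=f_\Omega(Y)$ which, for each $\Omega$, is a polynomial of degree at most $D$ in the observed ratings. Its dependence on $\Omega$ is unrestricted. The target is $x=\ind{z_1=z_2}$, and
\[
\Corr_D=\sup_f\frac{\E[xf]}{\sqrt{\E f^2}} .
\]
The least mean squared error at degree $D$ is $1/r-\Corr_D^2$. Constants achieve correlation $1/r$, whereas a perfect estimator achieves $1/\sqrt r$. We say that \emph{degree $D$ fails} if $\Corr_D=(1+o(1))/r$.

\subsection{Main Results}
\begin{theorem}\label{thm:main}
Fix $0<p<1/2$, $0<\rho<1$ and $\max\{0,\rho-\frac12\}<\gamma<1$ with $\gamma\notin\{\rho/2,\rho\}$. Let $r=n^{\rho+o(1)}$ and $d=n^{\gamma+o(1)}$, and define
\[
\delta=\begin{cases}
0,&\gamma\ge\min\{\rho,1/2\},\\
1-2\gamma,&\rho/2<\gamma<\min\{\rho,1/2\},\\
\max\{1-\gamma,\ 2\rho-2\gamma\},&\gamma<\rho/2.
\end{cases}
\]
\begin{enumerate}
\item With probability tending to one, all clusters can be recovered exactly in time $\exp(n^{\delta+o(1)})$. Polynomial time suffices if $\gamma>\min\{\rho,1/2\}$.
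\item If $\delta>0$, then degree $n^{\delta'}$ fails for every fixed $\delta'<\delta$, except possibly when $1/4\le\gamma<\rho/2$. In that case it fails for every $\delta'<1-2\gamma$.
\end{enumerate}
\end{theorem}

The exceptional case does not occur for $\rho\le1/2$. Theorem~\ref{thm:main} follows by substitution from Theorems~\ref{thm:low1}--\ref{thm:spectral}, which are accurate up to powers of $\log n$. They are summarized in Table~\ref{tab} and Figure~\ref{fig}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}\hline
observations per user & method & runtime & degree that fails\\\hline
$d\gg\min\{r,\sqrt n\}$ & spectral or subset & polynomial & \\\hline
$\sqrt r\ll d\ll\min\{r,\sqrt n\}$ & subset & $\exp(n/d^2)$ & $n/d^2$\\\hline
$\max\{1,r/\sqrt n\}\ll d\ll\sqrt r$ & joint & $\exp(\max\{n/d,r^2/d^2\})$ & $\max\{n/d,r^2/d^2\}$ if $d\ll n^{1/4}$\\\hline
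\end{tabular}
\caption{Upper and lower bounds, with powers of $\log n$ suppressed.}\label{tab}
\end{table}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=13cm,y=6.5cm,font=\small]
\fill[black!25] (0,0)--(0,.5)--(.5,0)--cycle;
\fill[orange!30] (.25,.5)--(.25,.25)--(.5,0)--cycle;
\draw[->] (0,0)--(.72,0) node[right]{$\log d/\log n$};
\draw[->] (0,0)--(0,1.06) node[above]{$\log K/\log n$};
\draw (0,1)--(.7,1) (0,.5)--(.5,0) (.25,.5)--(.5,0)--(.5,.5);
\draw[line width=1.8pt] (.25,.5)--(0,1)--(.5,.5);
\draw[dashed] (0,.5)--(.3333,.3333);
\node at (.14,.15){impossible};
\node at (.09,.61){$n/d$};
\node at (.2,.35){$r^2/d^2$};
\node at (.39,.43){$n/d^2$};
\node at (.52,.78){polynomial time};
\node[left] at (0,1){$1$}; \node[left] at (0,.5){$1/2$};
\node[below] at (.25,0){$1/4$}; \node[below] at (.5,0){$1/2$};
\end{tikzpicture}
\caption{The logarithm of the runtime in each phase. The lower bounds match outside the orange triangle. The exponent jumps across the two thick lines. The grey region is the impossibility result of \cite{Xu} for equal-sized clusters.}\label{fig}
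\end{figure}

\subsection{Notations}
The letters $C,c$ denote positive constants that may depend on $p$. The letter $\Lambda$ denotes a fixed power of $L$. All three may change from line to line, and $n$ is large. An event holds a.a.s.\ if its probability tends to one. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $R_i$ is the $i$th row of $R$.

A set $\beta$ of entries is also viewed as a bipartite graph on users and movies, with vertex set $V(\beta)$. We write $R^\beta=\prod_{e\in\beta}R_e$, and $\partial_\beta$ for the mixed derivative in the variables indexed by $\beta$. Polynomials are multilinear. Thus $\partial_J\partial_\beta F$ equals $\partial_{J\cup\beta}F$ if $J\cap\beta=\emptyset$, and is zero otherwise.

\section{Lower Bounds}\label{sec:lower}
In this section $0<p<1/2$. Let $A$ be a sufficiently large constant, and put
\[
\bar d=L^Ad,\qquad \bar q=\bar d/n .
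\]
None of the factors $\Lambda$ in the proofs depends on $A$.

\begin{theorem}\label{thm:low1}
If $\bar d\le r$, then degree $\lfloor n/\bar d^{\,2}\rfloor$ fails.
\end{theorem}

\begin{theorem}\label{thm:low2}
If $r/\sqrt n\le\bar d\le\min\{\sqrt r,n^{1/4}\}$, then degree $\lfloor\max\{n/\bar d,\ r^2/\bar d^{\,2}\}\rfloor$ fails.
\end{theorem}

The two theorems reflect a simple picture. About $n/d^2$ users from one cluster are needed before their agreements stand out among all sets of that size. When $d\ll\sqrt r$, no cluster has that many users. The smallest recognizable structure then consists of many whole clusters of users and of movies, and it is polynomially larger.

Both proofs write $\E[xF(R)]$ as a combination of derivatives of $F$, by an expansion with a stopping rule. A term carrying $k$ derivatives is expanded further only if its coefficient has degree above $k/L$. Coefficients of lower degree cost a factor $n^{O(k/L)}=C^k$. The other terms gain order $k/L$ derivatives per round, so the expansion ends after $O(L^2)$ rounds. The combinatorial loss is therefore $\Lambda^k$ instead of $k!$.

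{\bf Comparison to previous work}\enskip The bounds in \cite{Even} lose a large power of the degree in the signal strength. This is harmless at logarithmic degree, but it would change $\delta$. Nor can one argue that $Y$ looks like pure noise to low-degree polynomials. The statistic $\sum_j\sum_{i\ne i'}Y_{ij}Y_{i'j}$ has mean of order $d\sqrt n/r$ times its standard deviation under pure noise, and this ratio diverges throughout the range of Theorem~\ref{thm:main}. Accordingly, our proof of Theorem~\ref{thm:low2} uses overlap bounds only at degrees above $n/\bar d^{\,2}$. Unlike \cite{TWZ}, it needs no sign condition on cumulants.

\section{Subset Method}\label{sec:subset}
Give the entries independent uniform priorities. For a set $U$ of entries, let $[U]$ be the observed rating of highest priority in $U$, or $0$ if none is observed. Put $\varphi(m)=1-(1-q)^m$, and let $\bar R(U)$ be the average of $R$ over $U$. Given $R$, the variables $[U]$ are independent for disjoint sets, and
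\begin{equation}\label{eq:probe}
\PP([U]\neq0)=\varphi(|U|),\qquad \E\,[U]=\theta\varphi(|U|)\bar R(U).
\end{equation}
A \emph{sketch} is a family of $t$ disjoint sets of movies $G_1,\dots,G_t$ of a common size $s$. For sets of users $S,S'$ define
\[
\sigma(S,S')=\frac1t\sum_{l}\bar R(S\times G_l)\bar R(S'\times G_l),\qquad
\widehat\sigma(S,S')=\frac{\sum_l[S\times G_l][S'\times G_l]}{t\theta^2\varphi(|S|s)\varphi(|S'|s)} .
\]
If $S$ and $S'$ are disjoint, then $\widehat\sigma$ is unbiased for $\sigma$. The sketch is \emph{faithful} if $|\sigma(i,i')-\ind{z_i=z_{i'}}|\le0.01$ for all users $i,i'$.

\begin{algorithm}[ht]
\caption{Subset Method, given a sketch and an integer $k$}\label{alg:subset}
\begin{algorithmic}[1]
\STATE For each pair of users $i,i'$, run Steps 2--4, with $S,S',S''$ ranging over $k$-sets of the other users.
\STATE (Screening) Accept $S$ if $\widehat\sigma(S,S')\ge0.98$ for some $S'$ disjoint from $S$.
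\STATE (Representatives) Call $S,S''$ linked if some $S'$ disjoint from both has $\widehat\sigma\ge0.9$ with each. Greedily choose a maximal family of accepted sets, no two of which are linked.
\STATE (Decision) Put $i,i'$ together if some chosen $S$ has $\widehat\sigma(S,i)\ge1/2$ and $\widehat\sigma(S,i')\ge1/2$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:subset} takes time $n^{O(k)}$ on every input. Movies are treated symmetrically.

\begin{proposition}\label{prop:subset}
Fix $R$, with all clusters of size $(1+o(1))K$, and fix a faithful sketch. Suppose that
\begin{equation}\label{eq:cond}
k\le K/4,\qquad ksq\le1,\qquad tk(sq)^2\ge C_0L
\end{equation}
for a large constant $C_0$. Then Algorithm~\ref{alg:subset} a.a.s.\ recovers the user clusters exactly.
\end{proposition}

\begin{theorem}\label{thm:subset}
If $d\ge C\sqrt{rL}$ for a large constant $C$, then a.a.s.\ all clusters can be recovered exactly in time $\exp(O(L+L^2n/d^2))$. This is polynomial for $d\ge\sqrt{nL}$.
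\end{theorem}

{\bf Comparison to previous work}\enskip The combinatorial method of \cite{Xu} uses the same number of observations. It searches all partitions and is analyzed only for $p=0$.

\section{Joint Method}\label{sec:joint}
When $d\ll\sqrt r$, condition \eqref{eq:cond} requires groups of similar movies. Algorithm~\ref{alg:joint} guesses just enough of them. Let $\varepsilon=1/2000$ and
\begin{equation}\label{eq:par}
s=\lceil(1-\varepsilon)K\rceil,\qquad k=\lfloor\min\{\varepsilon K,1/(sq)\}\rfloor,\qquad t=\lceil C_0L/(k(sq)^2)\rceil .
\end{equation}
Here $q$ and $\theta$ refer to the samples produced in Step 1.

\begin{algorithm}[ht]
\caption{Joint Method}\label{alg:joint}
\begin{algorithmic}[1]
\STATE (Cloning) Turn $Y$ into two samples, independent given $R$, with $q$ and $\theta$ halved. Use the first in Steps 2 and 3.
\STATE (Listing) Run Algorithm~\ref{alg:subset} with every sketch of $t$ groups of size $s$. List the outputs that are partitions into $r$ parts of size at least $s$. Make a list of movie partitions in the same way.
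\STATE (Selection) For each listed user partition and movie partition, choose by a fixed rule an $s$-subset of each movie part, and $\lfloor s/2k\rfloor$ pairs $(S,S')$ of $k$-subsets of each user part, all disjoint. The movie subsets form a sketch with $r$ groups. Select the two partitions with the largest average of $\widehat\sigma(S,S')$.
\STATE (Clean-up) Run Algorithm~\ref{alg:subset} on the second sample with the selected sketch. Treat movies symmetrically.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:joint}
If $d\ge C\max\{L,\ r\sqrt{L/n}\}$ for a large constant $C$, then a.a.s.\ all clusters can be recovered exactly in time $\exp(O(L^2\max\{n/d,\ r^2/d^2\}))$.
\end{theorem}

\section{Spectral Method}\label{sec:spectral}
For completeness we give a polynomial-time algorithm for $d\gg r$. It uses the familiar device of projecting fresh rows onto an estimated singular space \cite{McS,Vu}.

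\begin{algorithm}[ht]
\caption{Spectral Method}\label{alg:spectral}
\begin{algorithmic}[1]
\STATE Let $\widetilde Y=Y/(q\theta)$. For each pair of users $i,i'$, run Steps 2 and 3. Treat movies symmetrically.
\STATE Delete rows $i,i'$ of $\widetilde Y$, and let $Q$ project onto the top $r$ right singular vectors of the rest. Let $\Delta$ project onto the coordinates $j$ with $Q_{jj}\le100r/n$.
\STATE Put $i,i'$ together if $\|(\widetilde Y_i-\widetilde Y_{i'})\Delta Q\|\le\sqrt n/2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:spectral}
If $d\ge CrL$ for a large constant $C$, then Algorithm~\ref{alg:spectral} a.a.s.\ recovers all clusters exactly.
\end{theorem}

{\bf Comparison to previous work}\enskip This is the sample size obtained in \cite{Xu} for a convex program under an incoherence conjecture. We neither use nor prove that conjecture.

\section{Proofs}\label{sec:proofs}
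\subsection{Proof of Theorem \ref{thm:low1}}
The hidden state $\omega=(z,w,B)$ is uniform on a finite set. For a set $\cA$ of states, let $\E_\cA$ denote expectation given $\omega\in\cA$. Put $\lambda=q\theta^2/(1-\theta^2)$. The first lemma is the duality argument of \cite{SoW}, in the form we need.

\begin{lemma}\label{lem:dual}
Suppose functions $g_\beta(\omega)$ satisfy
\begin{equation}\label{eq:cert}
\E_\cA[xF(R)]=\sum_{|\beta|\le D}\E_\cA[g_\beta\,\partial_\beta F(R)]
\end{equation}
for all polynomials $F$ of degree at most $D$. Then
$\Corr_D\le\big(\sum_{|\beta|\le D}\lambda^{|\beta|}\E_\cA g_\beta^2\big)^{1/2}+\PP(\cA^c)^{1/2}$.
\end{lemma}
\begin{proof}
Observed ratings are signs, so we may take $f_\Omega$ multilinear. Let $F_\Omega(X)=f_\Omega(\theta X)$. Given $\Omega$ and $\omega$, the variables $Y_e-\theta R_e$, $e\in\Omega$, are independent and centered, with variance $1-\theta^2$. Taylor expansion at $\theta R$ gives
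\[
\E[f\mid\Omega,\omega]=F_\Omega(R),\qquad
\E[f^2\mid\Omega,\omega]=\sum_{\beta\subseteq\Omega}\Big(\frac{1-\theta^2}{\theta^2}\Big)^{|\beta|}(\partial_\beta F_\Omega(R))^2 .
\]
Apply \eqref{eq:cert} to $F_\Omega$. Only sets $\beta\subseteq\Omega$ contribute, and $\PP(\beta\subseteq\Omega)=q^{|\beta|}$. By Cauchy--Schwarz,
$(\E_\cA[xf])^2\le\E_\cA[f^2]\sum_\beta\lambda^{|\beta|}\E_\cA g_\beta^2$.
Finally, $\PP(\cA)\E_\cA f^2\le\E f^2$, and $\cA^c$ contributes at most $(\PP(\cA^c)\E f^2)^{1/2}$ to $\E[xf]$.
\end{proof}

Next we need one event on which graph sums of $B$ are small for graphs of every size. Let $H$ be a bipartite multigraph, some of whose vertices are \emph{pinned} to given labels. Define
\[
\Sigma(H)=\sum_{\phi}\prod_{(i,j)\in H}\frac{B_{\phi(i)\phi(j)}}{\sqrt r},
\]
where $\phi$ ranges over the labelings of the vertices by $[r]$ that respect the pins.

We use the following bound of Mingo and Speicher \cite[Theorem 6]{MS}. Let each edge of a connected directed multigraph, with loops allowed, carry an $r\times r$ matrix. Contracting the two-edge-connected components gives a tree, say with $\ell$ leaves. Then the sum over all labelings of the product of the corresponding matrix entries has absolute value at most $r^{\max\{1,\ell/2\}}$ times the product of the spectral norms.

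\begin{lemma}\label{lem:graph}
There is an event $\cB$, depending only on $B$, with $\PP(\cB)\ge1-n^{-5}$, on which the following hold. We have $\|B\|\le C\sqrt r$. The row and column averages of $B$ are at most $L/\sqrt r$ in absolute value, and its overall average is at most $L/r$ in absolute value. Every $H$ with $k$ edges, $m$ components and $h$ pins satisfies
\[
|\Sigma(H)|\le\Lambda^kr^{m+h}.
\]
\end{lemma}
\begin{proof}
The norm bound is standard and fails with probability at most $2\ee^{-r}$. The bounds on averages follow from Hoeffding's inequality.

First let $H$ be connected, with $1\le k\le L$ edges and exactly one pin. Expand $\E\Sigma(H)^{2L}$ over labelings of $2L$ copies of $H$ glued at the pin. A labeling contributes $r^{-Lk}$ if it uses each entry of $B$ an even number of times, and zero otherwise. A contributing labeling uses at most $Lk$ distinct entries. By connectedness, it uses at most $Lk$ rows and columns of $B$ besides the pinned one. There are at most $2Lk$ free vertices, so there are at most $r^{Lk}(Lk+1)^{2Lk}$ contributing labelings. Markov's inequality gives
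\[
\PP(|\Sigma(H)|>L^{3k})\le(2/L)^{2Lk}.
\]
There are at most $2r(k+1)^{2k}$ such pinned graphs with $k$ edges. So all of them satisfy $|\Sigma(H)|\le L^{3k}$, except with probability $n^{-10}$. This completes the definition of $\cB$.

For general $H$ we may assume $m=1$, since $\Sigma$ is multiplicative over components. Root the tree of two-edge-connected components anywhere. A \emph{branch} is a bridge together with everything beyond it. Call a branch small if it has at most $L$ edges and no pin beyond the bridge. Sum out each maximal small branch. A branch with $k'$ edges then becomes a loop carrying a diagonal matrix of norm at most $L^{3k'}$. Replace each pin by a loop carrying a diagonal projection.

The non-root leaves of the remaining tree belong to disjoint branches, none of which is small. So this tree has at most $1+k/L+h$ leaves. The Mingo--Speicher bound gives $|\Sigma(H)|\le r^{1+h+k/L}L^{3k}$, and $r^{k/L}\le\ee^k$.
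\end{proof}

\begin{proposition}\label{prop:local}
There are functions $g_\beta(\omega)$, with $g_\emptyset=1/r$, such that for every $B$ and every polynomial $F$,
\begin{equation}\label{eq:local}
\E[xF(R)\mid B]=\sum_\beta\E[g_\beta\,\partial_\beta F(R)\mid B].
\end{equation}
With $\|\cdot\|_\infty$ taken over $\cB$, they satisfy $\|g_\beta\|_\infty\le\Lambda^{|\beta|}$. If $1\le\bar d\le r$ and $k\le n/\bar d^{\,2}$, then
\begin{equation}\label{eq:localcost}
\bar q^{\,k}\sum_{|\beta|=k}\|g_\beta\|_\infty^2\le\Lambda^k/r^2 .
\end{equation}
\end{proposition}
\begin{proof}
Fix $B$, so that expectations are over the $2n$ vertex labels. For a vertex set $U$, let $E_U$ be conditional expectation given the labels on $U$. The Efron--Stein projections $P_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}E_U$ sum to the identity. The function $P_Sg$ depends only on the labels in $S$ and has mean zero in each of them \cite[Chapter 8]{OD}.

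\emph{The expansion.} For $S\ne\emptyset$ and a set $J$ of entries, put
$c_S(J)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\ind{S\subseteq V(I)}$.
Then $|c_S(J)|\le2^{|J|}$. Moreover, $c_S(J)=0$ unless $S\subseteq V(J)$ and every edge of $J$ meets $S$. For every polynomial $G$,
\begin{equation}\label{eq:step}
\E[(P_Sg)\,G(R)]=\sum_Jc_S(J)\,\E[(P_Sg)R^J\,\partial_JG(R)].
\end{equation}
To check this, take $G(R)=R^\alpha$. Then $R^J\partial_JG=R^\alpha\ind{J\subseteq\alpha}$, and $\sum_{J\subseteq\alpha}c_S(J)=\ind{S\subseteq V(\alpha)}$ by M\"obius inversion. The left side vanishes unless $S\subseteq V(\alpha)$.

Start from $\E[xF(R)]$ and treat each term $\E[g\,\partial_\beta F(R)]$ as follows. Split $g=\sum_SP_Sg$. Keep the pieces with $|S|\le|\beta|/L$. Apply \eqref{eq:step}, with $G=\partial_\beta F$, to the other pieces, and treat the resulting terms in the same way. Each application enlarges $\beta$, so the process ends. Let $g_\beta$ be the sum of the kept coefficients of $\partial_\beta F$. Then \eqref{eq:local} holds and $g_\emptyset=\E x=1/r$.

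Let $|\beta|=k\ge1$. A contribution to $g_\beta$ has the form
\[
\Big(\prod_{t=1}^Tc_{S_{t-1}}(J_t)\Big)\,P_{S_T}R^{J_T}P_{S_{T-1}}\cdots R^{J_1}P_{S_0}x ,
\]
where $J_1,\dots,J_T$ partition $\beta$ and $R^J$ acts by multiplication. Put $k_t=|J_1|+\dots+|J_t|$. Since $|J_{t+1}|\ge|S_t|/2>k_t/(2L)$ and $k\le n^2$, we have $T\le6L^2$. Each $S_t$ lies within users $1,2$ and $V(J_1\cup\dots\cup J_t)$. Hence every component of $\beta$ contains user $1$ or user $2$.

For a given $\beta$ there are at most $(6L^2)^k$ ordered partitions. Each allows at most $C^k$ choices of the sets $S_t$ and of subsets $U_t\subseteq S_t$, because $S_{t-1}\subseteq V(J_t)$. So $g_\beta$ is a linear combination, with total absolute weight at most $\Lambda^k$, of functions
\[
\Psi=E_{U_T}R^{J_T}E_{U_{T-1}}\cdots R^{J_1}E_{U_0}x,\qquad h:=|U_T|\le k/L .
\]

\emph{The size of $\Psi$.} Suppose $\beta$ has $a$ vertices other than users $1,2$, and put $b=k-a\ge0$. Let $\xi^{T+1}$ be the given labeling of these $a+2$ vertices. For $t=T,\dots,0$, obtain $\xi^t$ from $\xi^{t+1}$ by keeping the labels on $U_t$ and redrawing the others. Then $\Psi$ is the expectation of $x(\xi^0)\prod_tR^{J_t}(\xi^t)$.

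Make one vertex for each label variable occurring in $\xi^0,\dots,\xi^T$. Exactly $h$ of these are pinned by $\xi^{T+1}$, and the rest are independent and uniform. Attach each edge of $J_t$ to the variables used in $\xi^t$. Account for $x(\xi^0)$ by identifying the variables of users $1$ and $2$ in $\xi^0$. If they carry conflicting pins, then $\Psi=0$. Otherwise we obtain a pinned graph $H$, with $v$ vertices and $m$ components, such that
\[
\Psi=r^{h-1-v}\,r^{k/2}\,\Sigma(H).
\]
Identifying all copies of each original vertex turns $H$ into a connected graph on $a+1$ vertices. An identification never increases the number of vertices minus the number of components, so $v-m\ge a$. We also have $|\Psi|\le r^{h-1}$ trivially, and $r^{2h}\le\ee^{2k}$. Lemma~\ref{lem:graph} now gives
\begin{equation}\label{eq:size}
\|g_\beta\|_\infty^2\le\Lambda^kr^{-2}\min\{1,r^{b-a}\}.
\end{equation}

\emph{Counting.} Choose a spanning forest of $\beta$ consisting of two trees rooted at users $1$ and $2$. There are at most $4^{a+1}n^a$ such forests. The other $b$ edges can be placed in at most $(a+2)^{2b}/b!\le(3k)^b\ee^{a+2}$ ways. So there are at most $C^kn^ak^b$ sets $\beta$. Since $\bar qk\le1/\bar d$ and $1\le\bar d\le r$,
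\[
\bar q^{\,k}n^ak^b\min\{1,r^{b-a}\}\le\bar d^{\,a-b}\min\{1,r^{b-a}\}\le1 .
\]
Summing over $a\le k$ proves \eqref{eq:localcost}.
\end{proof}

We have $\lambda\le CL^{-A}\bar q$. For large $A$, \eqref{eq:localcost} therefore gives
\begin{equation}\label{eq:total}
\sum_{|\beta|\le n/\bar d^{\,2}}\lambda^{|\beta|}\|g_\beta\|_\infty^2\le\frac1{r^2}\sum_{k\ge0}(C\Lambda L^{-A})^k=\frac{1+o(1)}{r^2}.
\end{equation}
Lemma~\ref{lem:dual} with $\cA=\cB$ proves Theorem~\ref{thm:low1}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:low2}}
Let $D$ be the degree in the theorem and let $k_0=\lfloor n/\bar d^{\,2}\rfloor$. The hypotheses imply
\begin{equation}\label{eq:k0}
\max\{\bar d^{\,2},K,\sqrt n\}\le2k_0,\qquad n\bar q^{\,2}k_0\le1,\qquad k_0\le D\le n .
\end{equation}
We keep the functions $g_\beta$ up to order $k_0$ and correct their error at higher orders. This requires removing the rare states with very large clusters. The proof has four parts: a bound on the overlap of two independent rating matrices, a further trimming of the state space, a formula for $G(0)$ in terms of the derivatives of $G$ at $R$, and the correction itself.

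\begin{lemma}\label{lem:overlap}
There is an event $\cG\subseteq\cB$ with $\PP(\cB\setminus\cG)\le n^{-10k_0}$ such that, for independent states $\omega,\omega'$ and all $k_0\le k\le D$,
\[
\PP\big(\omega,\omega'\in\cG,\ \bar q\,|\langle R,R'\rangle|>\Lambda k\big)\le n^{-100k}.
\]
\end{lemma}
\begin{proof}
Throw $n$ balls uniformly into $m\le n^2$ bins, and call a bin \emph{crowded} if it receives more than $8n/m+L^2$ balls. If there are $j$ crowded bins holding $y$ balls in total, then $j\le y/L^2$ and $nj/m\le y/8$. This has probability at most $m^j\binom ny(j/m)^y\le\ee^{2y/L}(\ee/8)^y\le2^{-y}$. Hence
\begin{equation}\label{eq:bins}
\PP(\text{at least $y$ balls lie in crowded bins})\le2n2^{-y}.
\end{equation}
Let $\cG$ be the part of $\cB$ on which at most $k_0L^2$ users and at most $k_0L^2$ movies lie in crowded clusters. By \eqref{eq:bins} it has the required probability. Uncrowded clusters have size at most $9K$, and on $\cG$ all clusters have size at most $k_0L^2$.

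Below, a statement is \emph{typical} if the event that it fails while $\omega,\omega'\in\cG$ has probability at most $n^{-101k}$. When we condition on some variables, we assume that they meet the requirements of $\cG$. The remaining variables keep their original law. We use concentration inequalities with exponent at least $kL^2$.

Write $W(U,V)=\bar q\sum_{i\in U,j\in V}R_{ij}R'_{ij}$. Let $N^U_{aa'}$ count the users $i\in U$ with $(z_i,z_i')=(a,a')$. Suppose $U$ has at most $y\ge K$ users in each cluster of $z$. Then $\|N^U\|_F^2\le|U|y$. Also, applying \eqref{eq:bins} to the $r^2$ label pairs, typically all such $U$ and $y$ satisfy
\begin{equation}\label{eq:N}
\|N^U\|_F^2\le n(8n/r^2+L^2)+kL^2y\le\Lambda(n+ky).
\end{equation}
Given $B,B',z,z'$, the variables $\eta_j^U=W(U,j)=\bar q(B^\top N^UB')_{w_jw_j'}$ are i.i.d. With $\bar B_a$ denoting a row average,
\begin{equation}\label{eq:eta}
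\E\eta_j^U=\bar q\sum_{i\in U}\bar B_{z_i}\bar B'_{z'_i},\qquad
\E(\eta_j^U)^2=\frac{\bar q^{\,2}}{r^2}\|B^\top N^UB'\|_F^2\le C\bar q^{\,2}\|N^U\|_F^2 .
\end{equation}

\emph{Few rows.} Fix any power $\Lambda_0$ of $L$ and let $|U|\le\Lambda_0k$. The sum $\sum_j\eta_j^U$ has mean at most $\bar d|U|L^2/r\le\Lambda k$ in absolute value. Its variance is at most $Cn\bar q^{\,2}|U|k_0L^2\le\Lambda k$, and its terms are bounded by $\bar q|U|$. By Bernstein's inequality with exponent $\Lambda_0kL^2$ and a union bound, typically
\begin{equation}\label{eq:few}
|W(U,[n])|\le\Lambda k(1+\bar q|U|)\qquad\text{for all }|U|\le\Lambda_0k .
\end{equation}
The same holds for sets of movies.

\emph{Case 1: $k\le1/\bar q$.} Let $\eta_j=\eta_j^{[n]}$. By \eqref{eq:k0}, \eqref{eq:N} and \eqref{eq:eta}, typically
$n\E\eta_j^2\le\Lambda n\bar q^{\,2}(n+kk_0)\le\Lambda k$.
By Hoeffding's inequality over $z,z'$, typically
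\[
n|\E\eta_j|\le\Lambda\bar d\,\big(n/r^2+\sqrt{kn}/r\big)\le\Lambda(K+\sqrt{kK})\le\Lambda k .
\]
Let $V=\{j:|\eta_j|>1\}$. Both $\PP(j\in V)$ and $\E[|\eta_j|\ind{j\in V}]$ are at most $\E\eta_j^2$. By Bernstein's inequality, typically $|V|\le\Lambda k$ and $|\sum_{j\notin V}\eta_j|\le\Lambda k$. The movie version of \eqref{eq:few} then gives $|W([n],V)|\le\Lambda k$, because $\bar qk\le1$.

\emph{Case 2: $1/\bar q<k\le r^2/\bar d^{\,2}=(K\bar q)^{-2}$.} In this case $K^2\bar q<1$. Let $U$ and $V$ be the users and the movies that lie in a crowded cluster of either state. Each set has size at most $2k_0L^2$, and $\bar qk_0\le1$. Thus $|W(U,V)|\le\Lambda k$, and \eqref{eq:few} bounds $|W(U,[n])|$ and $|W([n],V)|$ by $\Lambda k$.

It remains to bound $W(U^c,V^c)$. Given all labels, this is a bilinear form in the independent signs of $B$ and $B'$. Its matrix is $\bar q\,N\otimes M$, where $N=N^{U^c}$ and $M$ is the analogous matrix for $V^c$. The row and column sums of $N$ and $M$ are at most $9K$, so $\|N\otimes M\|\le81K^2$. By \eqref{eq:N}, typically $\|N\otimes M\|_F\le\Lambda(n+kK)$. The Hanson--Wright inequality \cite{RV} says that a bilinear form in independent signs with matrix $X$ exceeds $C(\sqrt u\|X\|_F+u\|X\|)$ in absolute value with probability at most $2\ee^{-u}$. So typically
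\[
|W(U^c,V^c)|\le\Lambda\big(\sqrt k\,\bar d+k^{3/2}K\bar q+kK^2\bar q\big)\le\Lambda k .\qedhere
\]
\end{proof}

The next lemma is a form of outlier removal, in the spirit of \cite{DV}.

\begin{lemma}\label{lem:trim}
There is $\cA\subseteq\cG$ with $\PP(\cG\setminus\cA)\le n^{-10k_0}$ such that, for all $k_0\le k\le D$, every polynomial $G$ of degree at most $k$ satisfies $\max_\cA G(R)^2\le2n^{20k}\,\E_\cA G(R)^2$.
\end{lemma}
\begin{proof}
Let $Z\le\exp(3n^2)$ be the number of states. Let $v_k(\omega)=(R^J)_{|J|\le k}$, a vector of dimension $m_k\le n^{3k}$, and put $\Gamma_k=\sum_{\omega\in\cA}v_kv_k^\top$. For any $\cA$, this is a positive semidefinite integer matrix of norm at most $Zm_k$. The product of its nonzero eigenvalues is a positive integer, so each of them is at least $\tau_k=(Zm_k)^{-m_k}$. Choose $\cA\subseteq\cG$ to maximize
\[
\PP(\cA)-\sum_{k=k_0}^Dn^{-20k}\log\det(I+\Gamma_k/\tau_k).
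\]
Each logarithm lies between $0$ and $m_k(m_k+2)\log(Zm_k)\le n^{7k}$. Comparison with $\cG$ gives $\PP(\cG\setminus\cA)\le n^{-10k_0}$.

Removing a state from $\cA$ lowers $\PP(\cA)$ by $1/Z$. By the matrix determinant lemma, it lowers the $k$th logarithm by at least $v_k^\top(\tau_kI+\Gamma_k)^{-1}v_k$. This is at least $\frac12v_k^\top\Gamma_k^+v_k$, where $\Gamma_k^+$ is the pseudoinverse. Maximality gives $v_k^\top\Gamma_k^+v_k\le2n^{20k}/Z$ on $\cA$. For $G(R)=\langle y,v_k\rangle$, Cauchy--Schwarz gives $G(R)^2\le(v_k^\top\Gamma_k^+v_k)(y^\top\Gamma_ky)$ on $\cA$. Finally, $y^\top\Gamma_ky=|\cA|\,\E_\cA G(R)^2$.
\end{proof}

From now on $\omega,\omega'$ are independent and uniform on $\cA$, and $\|\cdot\|_2$ is the corresponding $L^2$ norm. Note that $\PP(\cB\setminus\cA)\le2n^{-10k_0}$. Let $\mu$ be $\bar q$ divided by the factor $\Lambda\ge2$ of Lemma~\ref{lem:overlap}. Then $\mu^2n^2\le k_0$ by \eqref{eq:k0}. Define
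\[
O_i(\omega,\omega')=\mu^i\sum_{|J|=i}R^JR'^J .
\]

\begin{lemma}\label{lem:mult}
Let $k_0\le k\le D$ and $1\le i\le k$. If $\cK(\omega,\omega')$ is a polynomial of degree at most $k$ in each of $R$ and $R'$, then $\|O_i\cK\|_2\le2(5k/i)^i\|\cK\|_2$. In particular, $\|O_i\|_2\le2\cdot5^k$.
\end{lemma}
\begin{proof}
The function $O_i$ is the coefficient of $\zeta^i$ in $\prod_e(1+\zeta\mu R_eR_e')$. For complex $u$ we have $|1+u|\le\exp(\mathrm{Re}\,u+|u|^2/2)$. If $\mu|\langle R,R'\rangle|\le k$, the product therefore has modulus at most $\ee^{3i/2}$ on the circle $|\zeta|=i/k$. Cauchy's estimate then gives $|O_i|\le(5k/i)^i$. The other pairs have probability at most $2n^{-100k}$. On them we use $|O_i|\le n^{2k}$ and $|\cK|\le2n^{20k}\|\cK\|_2$, which is Lemma~\ref{lem:trim} applied in each variable.
\end{proof}

\begin{proposition}\label{prop:zero}
There are functions $u_\beta$ on $\cA$ such that $G(0)=\sum_\beta\E_\cA[u_\beta\,\partial_\beta G(R)]$ for every polynomial $G$, and
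\[
\mu^k\sum_{|\beta|=k}\|u_\beta\|_2^2\le\Lambda^{k+k_0}\qquad(0\le k\le D).
\]
\end{proposition}
\begin{proof}
Let $\Pi_k$ be the orthogonal projection of $L^2(\cA)$ onto polynomials in $R$ of degree at most $\lfloor k/L\rfloor$. Its rank is at most $\ee^{3k}$. If $g$ is orthogonal to all polynomials of degree less than $j$, where $j\ge1$, then
\begin{equation}\label{eq:step2}
\E_\cA[g\,G(R)]=\sum_{|J|\ge j}(-1)^{|J|-j}\binom{|J|-1}{j-1}\E_\cA[gR^J\,\partial_JG(R)].
\end{equation}
On a monomial of degree $m$, this follows from the inclusion--exclusion identity $\sum_{i\ge j}(-1)^{i-j}\binom{i-1}{j-1}\binom mi=\ind{m\ge j}$.

Start from Taylor's formula $G(0)=\sum_J(-1)^{|J|}\E_\cA[R^J\partial_JG(R)]$. In each term $\E_\cA[g\,\partial_\beta G(R)]$, keep $\Pi_{|\beta|}g$. Apply \eqref{eq:step2} to the remainder with $j=\lfloor|\beta|/L\rfloor+1$, and repeat. Let $u_\beta$ be the sum of the kept coefficients of $\partial_\beta G$, so that $u_\emptyset=1$. Each round multiplies $|\beta|$ by at least $1+1/L$, so there are at most $6L^2$ rounds.

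Let $|\beta|=k\ge1$. Expand every factor $I-\Pi$, and merge consecutive sets $J$ that have no projection between them. This writes $u_\beta$ as a linear combination, with total absolute weight at most $(6L^2)^k4^k$, of functions
\[
\Phi(J_1,\dots,J_T)=\Pi_{k_T}R^{J_T}\cdots\Pi_{k_1}R^{J_1}1 .
\]
Here $T\le6L^2$, the nonempty sets $J_t$ partition $\beta$, and $k_t=|J_1|+\dots+|J_t|$. There are at most $2^k$ sequences of sizes $i_t=|J_t|$. So it suffices to fix one sequence and to bound $\mu^k\sum\|\Phi\|_2^2$ by $\Lambda^{k+k_0}$. We may enlarge the sum to all sets $J_t$ of these sizes, disjoint or not.

The enlarged sum is the trace of the kernel $\cK_T=\mu^k\sum\Phi(\omega)\Phi(\omega')$. This kernel is obtained from the recursion
\[
\cK_0=1,\qquad \cK_t=(\Pi_{k_t}\otimes\Pi_{k_t})(O_{i_t}\cK_{t-1}).
\]
It has rank at most $\ee^{3k}$, so its trace is at most $\ee^{3k/2}\|\cK_T\|_2$. Lemma~\ref{lem:mult}, applied with $\bar k=\max\{k,k_0\}$, gives
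\[
\|\cK_T\|_2\le\prod_t2(5\bar k/i_t)^{i_t}\le10^k(\bar k/k)^k\prod_t(k/i_t)^{i_t}\le10^k\ee^{\bar k}T^k .
\]
The last step uses that the distribution $(i_t/k)_t$ has entropy at most $\log T$.
\end{proof}

We can now prove the theorem. Take $g_\beta$ from Proposition~\ref{prop:local} for $|\beta|\le k_0$, and set $g_\beta=0$ otherwise. For $|\alpha|\le D$ define the error
\[
c_\alpha=\E_\cA\Big[xR^\alpha-\sum_{\beta\subseteq\alpha}g_\beta R^{\alpha\setminus\beta}\Big].
\]
Every $F$ of degree at most $D$ satisfies
\[
\E_\cA[xF(R)]=\sum_\beta\E_\cA[g_\beta\,\partial_\beta F(R)]+\sum_\alpha c_\alpha\,\partial_\alpha F(0).
\]
Apply Proposition~\ref{prop:zero} to each $\partial_\alpha F$. It shows that \eqref{eq:cert} holds for the functions $g_\beta+h_\beta$, where $h_\beta=\sum_{\alpha\subseteq\beta}c_\alpha u_{\beta\setminus\alpha}$.

Let $s_j=\mu^j\sum_{|\alpha|=j}c_\alpha^2$. If $|\alpha|\le k_0$, the integrand defining $c_\alpha$ has mean zero on $\cB$ by \eqref{eq:local}, and it is bounded there by $\Lambda^{k_0}$. Since $\PP(\cB\setminus\cA)\le2n^{-10k_0}$, we get $|c_\alpha|\le n^{-9k_0}$. Hence $s_j\le n^{-16k_0}$ for $j\le k_0$.

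For $k_0<j\le D$, $i\le j$ and any function $\psi$, Lemma~\ref{lem:mult} gives
\[
\mu^i\sum_{|J|=i}\big(\E_\cA[\psi R^J]\big)^2=\E[\psi(\omega)\psi(\omega')O_i]\le2\cdot5^j\|\psi\|_\infty^2 .
\]
Apply Cauchy--Schwarz to the at most $2^j+1$ terms of $c_\alpha$, and use this bound with $\psi=x$ and $\psi=g_\beta$. By \eqref{eq:localcost},
\[
s_j\le C^j\Big(1+\sum_{|\beta|\le k_0}\mu^{|\beta|}\|g_\beta\|_\infty^2\Big)\le\Lambda^j .
\]
A further use of Cauchy--Schwarz, with Proposition~\ref{prop:zero}, gives
\[
\mu^k\sum_{|\beta|=k}\|h_\beta\|_2^2\le2^k\sum_{j\le k}s_j\Lambda^{k-j+k_0}\le
\begin{cases}n^{-k_0},&k\le k_0,\\ \Lambda^k,&k_0<k\le D.\end{cases}
\]
Choose $A$ so large that $\lambda\le\mu/(2\Lambda)$ for this last $\Lambda$. Then
\[
\sum_{|\beta|\le D}\lambda^{|\beta|}\|h_\beta\|_2^2\le2n^{-k_0}+2^{-k_0}=o(r^{-2}).
\]
Also $\PP(\cA^c)\le2n^{-5}$. Lemma~\ref{lem:dual}, \eqref{eq:total} and the triangle inequality give $\Corr_D\le(1+o(1))/r$.\hfill$\square$

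\subsection{Proofs of Proposition \ref{prop:subset} and Theorem \ref{thm:subset}}
\begin{proof}[Proof of Proposition~\ref{prop:subset}]
For $mq\le1$ we have $mq/2\le\varphi(m)\le mq$. Let $S,S'$ be disjoint $k$-sets. By \eqref{eq:probe} and Bernstein's inequality, $|\widehat\sigma(S,S')-\sigma(S,S')|\le0.01$ except with probability $2\exp(-ct(ksq)^2)\le2\exp(-cC_0kL)$. So a.a.s.\ this holds for all of the at most $n^{2k}$ pairs. Let $\kappa(S,S')$ be the fraction of pairs in $S\times S'$ with equal labels. By faithfulness, $|\widehat\sigma(S,S')-\kappa(S,S')|\le0.02$.

Each cluster has at least $3k+2$ users, so every $k$-set inside a cluster is accepted. Conversely, an accepted set has $\kappa(S,S')\ge0.96$ for some $S'$. At least $96\%$ of it therefore lies in one cluster, its \emph{majority cluster}. Two accepted sets with the same majority cluster are linked through a $k$-set inside that cluster. If their majority clusters differ, then $\kappa(S,S')+\kappa(S'',S')\le1.04$ for every $S'$, so they are not linked. Step 3 thus chooses exactly one set for each cluster.

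It remains to show that $|\widehat\sigma(S,i)-\sigma(S,i)|\le0.01$ for each chosen $S$ and each omitted user $i$. For a fixed $k$-set $S\not\ni i$, the mean of $\widehat\sigma(S,i)$ given the rows in $S$ is
\[
\frac1{t\theta\varphi(ks)}\sum_l[S\times G_l]\,\bar R(\{i\}\times G_l).
\]
By Bernstein's inequality, this is within $0.005$ of $\sigma(S,i)$, and at most $2t\varphi(ks)$ of the $[S\times G_l]$ are nonzero, except with probability $3\exp(-ctksq)$. By \eqref{eq:cond}, $tksq\ge C_0kL$. So a.a.s.\ both properties hold for all $S$ and $i$.

The chosen sets do not depend on rows $i,i'$ or on their priorities. Condition on the other rows. For a chosen set with the two properties, $\widehat\sigma(S,i)$ is within $0.005$ of its conditional mean except with probability $2\exp(-ctk(sq)^2)\le n^{-10}$. A union bound over the pairs $i,i'$ and the $r$ chosen sets completes the proof.
\end{proof}

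In the remaining proofs we condition on the labels and on $B$. A.a.s.\ all clusters have size $(1+o(1))K$ and, by Hoeffding's inequality,
\begin{equation}\label{eq:orth}
\langle R_i,R_{i'}\rangle/n=\ind{z_i=z_{i'}}+o(1)\quad\text{uniformly in }i,i',
\end{equation}
and likewise for columns.

For Theorem~\ref{thm:subset}, use the sketch of $n$ singletons, which is faithful by \eqref{eq:orth}. Take $k=\lceil C_0Ln/d^2\rceil$. If $d\ge C\sqrt{rL}$ with $C$ large, then $k\le K/4$ and $kq\le\max\{q,2C_0L/d\}\le1$. So \eqref{eq:cond} holds, and the runtime is $n^{O(k)}$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:joint}}
By Theorem~\ref{thm:subset} we may assume $d=O(\sqrt{rL})$, so that $Kq=d/r=o(1)$.

\emph{Cloning.} We split $\Omega$ as in \cite{Xu}, and clone the signs in the manner of \cite{BBH}. Send each observed entry to both samples with probability $q/4$, to neither with probability $q/4$, and otherwise to one of them at random. The two observed sets are then independent, with rate $q/2$. From the observed sign $y$, draw signs $(y_1,y_2)$ for the two samples with probabilities
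\[
\tfrac14\big(1+\theta^2y_1y_2/4+y(y_1+y_2)/2\big)\ge0 .
\]
Since $\E y=\theta R_e$, the law of $(y_1,y_2)$ is $\frac14(1+\theta R_ey_1/2)(1+\theta R_ey_2/2)$, as required.

\emph{Listing.} The parameters \eqref{eq:par} satisfy \eqref{eq:cond}. The quantity $k(sq)^2$ is of order $\min\{K^3q^2,Kq\}=o(1)$. Hence $t/L\to\infty$ and
\[
tK=O\big(L\max\{r^2/d^2,\ n/d\}\big).
\]
For large $C$ the hypothesis gives $t\le r$. Consider a sketch with $G_l$ inside movie cluster $l$ for $l\le t$. It has $\sigma(i,i')=\frac1t\sum_{l\le t}B_{z_il}B_{z_{i'}l}$, so it is a.a.s.\ faithful by Hoeffding's inequality. By Proposition~\ref{prop:subset}, the true user partition is a.a.s.\ listed, and so is the true movie partition. There are at most $n^{ts}$ sketches and $k\le s$. The total runtime is thus $n^{O(ts)}$, as claimed.

\emph{Selection.} For two fixed partitions, the score in Step 3 averages over at least $n/(3k)$ pairs $(S,S')$ and $r$ groups. All the rectangles involved are disjoint. By Bernstein's inequality, the score is within $\varepsilon$ of its mean except with probability
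\[
2\exp\big(-c(n/k)\,r(ksq)^2\big)\le2\exp(-cC_0nL).
\]
For large $C_0$, a.a.s.\ this holds for all of the at most $n^{2n}$ pairs of partitions. The true pair has mean score $1$. So for the selected pair, the average of $\sigma(S,S')$ is at least $1-2\varepsilon$.

We claim that the selected sketch is faithful. Since $\sigma$ is an inner product of averaged rows, $\sigma(S,S')$ is at most the average of $\sigma(i,i)$ over $i\in S\cup S'$. The pairs cover at least $r(s-2k)\ge(1-3\varepsilon)n$ users. Therefore $\frac1n\sum_i\sigma(i,i)\ge1-5\varepsilon$.

Pick $l$ uniformly, and then $j,j'\in G_l$ independently and uniformly. Then $\sigma(i,i')=\E_{j,j'}[R_{ij}R_{i'j'}]$. The last inequality and the column version of \eqref{eq:orth} give $\PP(w_j=w_{j'})\ge1-6\varepsilon$. So $\sigma(i,i')$ is within $12\varepsilon$ of $\E_j[R_{ij}R_{i'j}]$. The groups cover at least $(1-\varepsilon)n$ movies, so this is within $2\varepsilon$ of $\langle R_i,R_{i'}\rangle/n$. Since $14\varepsilon<0.01$, the claim follows from \eqref{eq:orth}.

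\emph{Clean-up.} The selected sketch is independent of the second sample and has $r\ge t$ groups. Proposition~\ref{prop:subset} shows that Step 4 is exact.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:spectral}}
The entries of $\widetilde Y-R$ are independent and centered, with variance and absolute value $O(1/q)$. By \cite{BvH}, such a matrix a.a.s.\ has norm $O(\sqrt{n/q}+\sqrt L/q)$, which is $O(\sqrt{n/q})$ because $d\ge L$.

Fix $i,i'$, and let $R^-$ be $R$ without these two rows. As $R^-$ has rank at most $r$, Weyl's inequality gives $\|R^-(I-Q)\|\le2\|\widetilde Y-R\|$. The row $R_i$ occurs at least $K/2$ times in $R^-$, so $\|R_i(I-Q)\|^2=O(n/(qK))=O(nr/d)$. Since $Q$ has trace $r$, the projection $\Delta$ omits at most $n/100$ coordinates. Thus $\|R_i(I-\Delta)Q\|\le\sqrt n/10$.

Given $Q$, the vector $(\widetilde Y_i-R_i)\Delta Q$ is a sum of independent centered vectors. Their total variance is $O(r/q)$, and each has norm $O(\sqrt{r/n}/q)$. By the matrix Bernstein inequality \cite{Tropp}, the sum has norm
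\[
O\big(\sqrt{rL/q}+L\sqrt{r/n}/q\big)=O\big(\sqrt{nrL/d}\big)
\]
except with probability $n^{-10}$. For large $C$, the three bounds give $\|\widetilde Y_i\Delta Q-R_i\|\le\sqrt n/5$, and likewise for $i'$. By \eqref{eq:orth}, rows from different clusters are at distance $(\sqrt2+o(1))\sqrt n$. So a.a.s.\ Step 3 is correct for every pair.\hfill$\square$

\section{Concluding Remarks}\label{sec:end}
We have determined the low-degree time--data trade-off for joint clustering when $K\ge\sqrt n$, and for smaller clusters outside the triangle $n^{1/4}<d<\sqrt r$. Inside the triangle our bounds do not match. The proof of Theorem~\ref{thm:low2} needs $d^2\lesssim n/d^2$, because its overlap bounds become useful only at degree $d^2$, while Proposition~\ref{prop:local} reaches only degree $n/d^2$. We expect the joint method to be optimal there too.

Our lower bounds are unconditional statements about polynomials, and reading them as bounds on runtime relies on the low-degree heuristic. They also use $p>0$ and independent labels. It would be interesting to extend them to noiseless ratings and to exactly equal cluster sizes, and to realize the two search algorithms by polynomials of the matching degree.

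\end{document}
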